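# Contraction Profiles and the Cost of Pure Local Privacy: A Phase Transition at Rényi Order Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many users under pure local differential privacy (LDP) are needed to replace $n$ users under another local privacy definition? We answer this question for sequentially interactive protocols on i.i.d. data, in the worst case over statistical tasks. The result covers every pairwise definition closed under post-processing and mixing. Let $\delta(\gamma)$ be the largest contraction coefficient under $\mathsf E_\gamma$-divergence that the definition permits, and suppose that it falls to order $1/n$ at a finite point $\Gamma$. The required number of $1$-LDP users is $n\int_1^\Gamma\gamma\,\delta(\gamma)\,d\gamma$, up to factors polylogarithmic in $n\Gamma$ in the two sample sizes. The upper bound is a simulation of the entire transcript by one-bit randomized response. The lower bound comes from a search problem on a tree.

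For Rényi LDP of fixed order $\alpha>1$ and level $\varepsilon\in[1/n,1]$, the answer is $(n\varepsilon)^{\max\{1,\,2/(\alpha-1)\}}$ up to logarithms. Thus, at a constant privacy level, Rényi LDP and pure LDP have the same sample complexity for all tasks, up to logarithms, exactly when $\alpha\ge3$. At order two the gap is quadratic.

## I. Introduction

Suppose that $n$ users hold independent samples from an unknown distribution $P$ on $\mathcal X$. In a *sequentially interactive protocol*, user $i$ releases
$$Y_i\sim\mathsf K_i(\cdot\mid X_i),$$
where the mechanism $\mathsf K_i$ may depend on $Y_1,\dots,Y_{i-1}$ and on public randomness. Each user speaks once. All protocols in this paper have this form.

For $\gamma\ge1$, let $\mathsf E_\gamma(\mu\|\mu')=\sup_A[\mu(A)-\gamma\mu'(A)]$. Asoodeh, Diaz and Calmon [1] proved that the contraction coefficient of a mechanism under this divergence is
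$$\eta_\gamma(\mathsf K)=\sup_{x,x'}\mathsf E_\gamma\big(\mathsf K(\cdot|x)\,\|\,\mathsf K(\cdot|x')\big).\tag{1}$$
Hence $(\varepsilon,\delta)$-LDP is the constraint $\eta_{e^\varepsilon}(\mathsf K)\le\delta$. They used this fact to bound the effective sample size in several estimation and testing problems.

Other definitions, such as Rényi or Gaussian privacy, constrain the whole curve $\gamma\mapsto\eta_\gamma(\mathsf K)$. For a class $\mathcal Q$ of permitted mechanisms, define the *contraction profile*
$$\delta_{\mathcal Q}(\gamma):=\sup_{\mathsf K\in\mathcal Q}\eta_\gamma(\mathsf K).$$
We show that this curve determines the largest statistical advantage that $\mathcal Q$ can have over pure LDP.

A *task* consists of a family of distributions $P$ and a set of correct outputs for each of them. A protocol solves it with probability $p$ if it is correct with probability at least $p$ for every $P$ in the family. Let $N_{\mathcal Q}(n)$ be the least $N$ with the following property:

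> Every task solved with probability $9/10$ by $n$ users with mechanisms in $\mathcal Q$ is solved with probability $2/3$ by $N$ users with $1$-LDP mechanisms.

Set
$$W_{\mathcal Q}(\Gamma):=\int_1^\Gamma\gamma\,\delta_{\mathcal Q}(\gamma)\,d\gamma,\qquad \Gamma_n:=\inf\Big\{\Gamma\ge2:\ n\,\delta_{\mathcal Q}(\Gamma)\le\tfrac1{200}\Big\}.$$

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $\mathcal Q$ be a privacy definition in the sense of Definition 1, suppose that $\Gamma_n<\infty$, and put $L=\log(2n\Gamma_n)$. Then*
$$N_{\mathcal Q}(n)\le CL^C\big(1+nW_{\mathcal Q}(\Gamma_n)\big),\qquad 1+N_{\mathcal Q}(\lceil CLn\rceil)\ge\frac{nW_{\mathcal Q}(\Gamma_n)}{CL^C}.$$

In the integral representation of $f$-divergences used in [1], the weight $1$ corresponds to the second moment of the likelihood ratio and the weight $\gamma$ to the third. Theorem 1 therefore says that the cost of pure privacy is a truncated *third* moment.

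The reason is roughly as follows. A likelihood ratio of size $\gamma$ appears about once in $1/\delta_{\mathcal Q}(\gamma)$ reports. Such a report can double the odds of a statement about a subpopulation of mass $1/\gamma$. Achieving this with $1$-LDP reports takes about $\gamma^2$ users.

### A. Main Contributions

**Simulation from a contraction profile:** Theorem 2 reproduces the transcript of a protocol from randomized-response bits, at the cost given above. The bound does not depend on the input or output alphabet. The simulator is interactive even when the original protocol is not, and we make no claim about its running time.

**A matching lower bound:** Theorem 3 constructs tasks on which this cost is necessary, up to logarithms. The cost $\gamma^2$ must be paid repeatedly and cannot be shared among adaptive steps.

**The critical Rényi order:** Corollary 1 gives the exact exponent for every fixed order $\alpha>1$, with a transition at $\alpha=3$. Corollary 2 shows that, for $\varepsilon\ge1$ and $n\gtrsim\varepsilon$, replacing $n$ users under $\varepsilon$-LDP takes $ne^{2\varepsilon}$ users under $1$-LDP in the worst case, up to powers of $\varepsilon+\log n$.

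### B. Additional Related Work

Minimax theory under LDP was developed by Duchi, Jordan and Wainwright [2]. Duchi and Ruan [3] showed that a Rényi constraint of order two already yields two-point lower bounds of the same form as pure LDP. Duchi and Rogers [4] proved lower bounds for several estimation problems under the still weaker KL constraint. These results suggest that relaxing pure LDP brings no statistical gain. Corollary 1 identifies the orders for which this holds for all tasks. Our hard tasks are specially constructed, so there is no conflict with those results.

The closest general reductions are the polynomial equivalence between LDP and statistical queries [5], and the conversions of $(\varepsilon,\delta)$-LDP into $O(\varepsilon)$-LDP when $\delta$ is well below $1/n$ [6], [7]. For a Rényi mechanism of fixed order, such a $\delta$ requires $\varepsilon$ of order $\log n$. That route therefore does not give a nearly linear simulation at a constant privacy level. Joseph et al. [8], [9] compare models of interaction under pure LDP, using simulations and problems on trees.

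Several ingredients of the proofs are borrowed.

- Rejection sampling from a reference output appears in [5], [10], and estimation of many frequencies from random signs appears in [10].
- Sampling a transcript in blocks comes from interactive compression [11], [12], and rewinding comes from interactive coding [13]. We also use random colorings as in [14].
- The lower bound combines a round-by-round argument in the spirit of [15] with the principle that a private algorithm cannot overfit independent records [16].

### C. Paper Organization

Section II introduces privacy definitions. Sections III and IV state the simulation and the lower bound. Section V evaluates the cost for three standard definitions. All proofs are in the Appendix.

### D. Notation

Spaces are standard Borel and logarithms are natural. We write $\phi(P)=\int\phi\,dP$ and $[k]=\{1,\dots,k\}$. The output law of $\mathsf K$ under $P$ is $P\mathsf K$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

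## II. Privacy Definitions and Contraction Profiles

We use the two axioms of Kifer and Lin [17].

**Definition 1.** Let $\mathcal B$ be a nonempty class of ordered pairs of distributions. Assume that $\mathcal B$ is closed under applying a common Markov kernel to both members of a pair, and under componentwise mixtures of pairs. The associated *privacy definition* $\mathcal Q$ consists of all mechanisms, on any alphabets, such that $(\mathsf K(\cdot|x),\mathsf K(\cdot|x'))\in\mathcal B$ for all $x,x'$.

Pure, approximate, Rényi [18] and Gaussian [19] LDP are examples. By (1), $\delta_{\mathcal Q}$ is nonincreasing and $1$-Lipschitz.

The *$p$-dilution* of a mechanism applies it with probability $p$ and otherwise outputs a blank symbol. The next lemma extracts simple mechanisms from a profile.

**Lemma 1.** *Let $\gamma>1$ and $\delta_{\mathcal Q}(\gamma)>0$. There are $p,z\in(0,1]$ with*
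$$p\ge\frac{\delta_{\mathcal Q}(\gamma)}4,\qquad pz^2\ge\frac{(\gamma-1)\delta_{\mathcal Q}(\gamma)}{8\gamma}$$
*such that $\mathcal Q$ contains the $p$-dilutions of*

1. *every mechanism that reports a sign of mean $zq(x)$, where $q:\mathcal X\to\{\pm1\}$;*
2. *every $(\log\gamma)$-LDP mechanism.*

## III. Simulation by Randomized Response

A *query* specifies $q:\mathcal X\to[-1,1]$ and asks a new user for a sign of mean $q(X)/3$. This mechanism is $(\log2)$-LDP. If $|\phi|\le B$, one query gives an unbiased estimate of $\phi(P)$ bounded by $3B$.

**Theorem 2.** *Let $\delta:[1,\infty)\to[0,1]$ be nonincreasing. Consider an $n$-user protocol all of whose mechanisms satisfy $\eta_\gamma(\mathsf K)\le\delta(\gamma)$ for every $\gamma\ge1$. For any $\Gamma\ge2$ and $\beta\in(0,1)$ there is a protocol using only queries such that, for every $P$:*

1. *its output is within total variation $20n\delta(\Gamma)+\beta$ of the original transcript;*
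2. *its expected number of users is at most*
$$C\log^C\Big(\frac{2n\Gamma}\beta\Big)\Big(\Gamma^2+n\int_1^\Gamma\gamma\,\delta(\gamma)\,d\gamma\Big).$$

The proof first builds a rejection sampler that examines the likelihood ratio one dyadic layer at a time. A layer of height $\gamma$ costs about $\gamma^2$ queries to examine, but it rarely affects the outcome. We therefore proceed as if it had no effect and correct many steps at once. The following model isolates this second step.

Fix a large number $Z$, and put
$$\lambda=\lceil\log^2Z\rceil,\qquad\nu=\lambda^{-6}.$$
A quantity is *negligible* if it is $O(Z^{-a})$ for every fixed $a$, uniformly in all other data.

A *layered algorithm* runs for $T\le Z^3$ rounds and makes at most $\lambda^5$ adaptive calls per round. Each call has a type $j\in[J]$, where $J\le\lambda$, and specifies a function with $|\phi|\le\gamma_j$. Here $1\le\gamma_1\le\dots\le\gamma_J\le Z$. Each type is of one of two kinds.

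- A **probe** forms two independent estimates of $\phi(P)$, each averaging $\lceil\lambda^{14}\gamma_j^2\rceil$ queries. It returns *small* if the first has absolute value at most $\nu$. Otherwise it returns the second.
- A **flip** returns a sign whose mean is $\phi(P)$ clipped to $[-2\nu,2\nu]$. It may be called only if, earlier in the round, a probe of smaller type on the same $\phi$ returned *small*.

By Hoeffding's inequality, both estimates in a probe are accurate to $\nu/4$ except with negligible probability.

Let $M_j$ be the law of the execution when types $1,\dots,j$ are answered as above and all other calls receive default answers. The default is *small* for a probe and a fair sign for a flip. Thus $M_0$ requires no data, and $M_J$ is the true law.

**Lemma 2.** *Suppose that there are $v_1,\dots,v_J\in(0,\lambda^{-14}]$ with the following property. For every $j$, $P$, $x$ and history preceding a round, the type-$j$ calls in that round satisfy, under $M_{j-1}$,*
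$$\mathbb E\sum\phi(x)^2\le\gamma_j^2v_j,\qquad\mathbb E\sum\min\{\phi(P)^2,1\}\le v_j.\tag{2}$$
*Then $M_J$ can be sampled with negligible total variation error using an expected number of queries at most*
$$\lambda^C\sum_{j=1}^J\gamma_j^2(1+Tv_j).$$

## IV. A Matching Lower Bound

**Theorem 3.** *Let $\mathcal Q$ be a privacy definition, let $\Gamma\ge2$, and put $h=\lceil10\log(n\Gamma)\rceil$. If $\Gamma=2$ or $n\delta_{\mathcal Q}(\Gamma)\ge64h$, then*
$$1+N_{\mathcal Q}(n)\ge c\,nW_{\mathcal Q}(\Gamma)/h^4.$$

The main case rests on the following task. Fix positive integers $k,h,D$ and put $A=\lfloor k/1000\rfloor$. A *list* is an element of $[k]^{8h}$. Consider the tree of depth $D$ in which every internal node has one child for each list.

A data point $x$ assigns a symbol $x(v)\in[k]$ to every internal node $v$. The possible distributions are
$$P=\frac1A\sum_{a=1}^A\boldsymbol\delta_{x^a},$$
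where $\boldsymbol\delta_x$ is a point mass. We call $x^1,\dots,x^A$ the *atoms*.

A list is *good at $v$* if it contains $x^a(v)$ for at least $h$ indices $a$. A node is *valid* if every list on the path to it is good at the node from which it departs. The task is to output a valid leaf.

**Lemma 3.** *Assume that $h\ge10\log(kD)$ and $k\ge10^5h$.*

1. *The task is solved with probability at least $1-De^{-h}$ by $8hD$ users under $\log(k+1)$-LDP.*
2. *Every $1$-LDP protocol that solves it with probability $2/3$ has at least $cDk^2/h^2$ users.*

## V. Applications

### A. Rényi Local Privacy

Let $\mathcal R_{\alpha,\varepsilon}$ consist of the mechanisms for which the Rényi divergence $D_\alpha(\mathsf K(\cdot|x)\|\mathsf K(\cdot|x'))$ is at most $\varepsilon$ for all $x,x'$.

**Corollary 1.** *Fix $\alpha>1$. For $1/n\le\varepsilon\le1$,*
$$1+N_{\mathcal R_{\alpha,\varepsilon}}(n)=\begin{cases}\widetilde\Theta\big((n\varepsilon)^{2/(\alpha-1)}\big),&1<\alpha<3,\\[2pt]\widetilde\Theta(n\varepsilon),&\alpha\ge3.\end{cases}$$
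*The notation hides constants and powers of $\log(2n)$ that depend only on $\alpha$.*

For $\alpha\ge3$, every sample complexity lower bound for sequential pure LDP therefore transfers to Rényi LDP with a polylogarithmic loss, however it was proved. For $\alpha<3$ no such transfer is possible. In that range, the lower bound is attained by a task whose Rényi protocol is non-interactive.

### B. Pure Privacy with a Large Parameter

**Corollary 2.** *Let $\mathcal Q$ be pure $\varepsilon$-LDP, with $\varepsilon\ge1$ and $n\ge C\varepsilon$. Then $1+N_{\mathcal Q}(n)$ is within a factor $C(\varepsilon+\log n)^C$ of $ne^{2\varepsilon}$.*

### C. Gaussian Local Privacy

Let $\theta_\gamma(r)=\mathsf E_\gamma(\mathcal N(r,1)\|\mathcal N(0,1))$. By [1, Proposition 1], this is the contraction coefficient of a Gaussian kernel whose input diameter is $r$ times its noise standard deviation.

**Corollary 3.** *Let $\mathcal Q=\{\mathsf K:\eta_\gamma(\mathsf K)\le\theta_\gamma(r)\text{ for all }\gamma\ge1\}$, with $n^{-1/2}\le r\le1$. Then $1+N_{\mathcal Q}(n)$ is within a factor $C\log^C(2n)$ of $nr^2$.*

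## References

[1] S. Asoodeh, M. Diaz and F. P. Calmon, "Contraction of $E_\gamma$-divergence and its applications to privacy," arXiv:2012.11035.

[2] J. Duchi, M. Jordan and M. Wainwright, "Local privacy, data processing inequalities, and statistical minimax rates," arXiv:1302.3203.

[3] J. Duchi and F. Ruan, "The right complexity measure in locally private estimation: It is not the Fisher information," arXiv:1806.05756.

[4] J. Duchi and R. Rogers, "Lower bounds for locally private estimation via communication complexity," COLT, 2019.

[5] S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova and A. Smith, "What can we learn privately?" *SIAM J. Comput.*, 2011.

[6] M. Bun, J. Nelson and U. Stemmer, "Heavy hitters and the structure of local privacy," arXiv:1711.04740.

[7] A. Cheu, A. Smith, J. Ullman, D. Zeber and M. Zhilyaev, "Distributed differential privacy via shuffling," arXiv:1808.01394.

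[8] M. Joseph, J. Mao, S. Neel and A. Roth, "The role of interactivity in local differential privacy," FOCS, 2019.

[9] M. Joseph, J. Mao and A. Roth, "Exponential separations in local differential privacy," SODA, 2020.

[10] R. Bassily and A. Smith, "Local, private, efficient protocols for succinct histograms," STOC, 2015.

[11] B. Barak, M. Braverman, X. Chen and A. Rao, "How to compress interactive communication," STOC, 2010.

[12] M. Braverman and J. Mao, "Simulating noisy channel interaction," arXiv:1409.4290.

[13] L. Schulman, "Communication on noisy channels: A coding theorem for computation," FOCS, 1992.

[14] N. Alon, R. Yuster and U. Zwick, "Color-coding," *J. ACM*, 1995.

[15] N. Nisan and A. Wigderson, "Rounds in communication complexity revisited," *SIAM J. Comput.*, 1993.

[16] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth, "Preserving statistical validity in adaptive data analysis," STOC, 2015.

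[17] D. Kifer and B.-R. Lin, "Towards an axiomatization of statistical privacy and utility," PODS, 2010.

[18] I. Mironov, "Rényi differential privacy," CSF, 2017.

[19] J. Dong, A. Roth and W. Su, "Gaussian differential privacy," *J. R. Stat. Soc. B*, 2022.

[20] P. Kairouz, S. Oh and P. Viswanath, "The composition theorem for differential privacy," ICML, 2015.

[21] I. Sason and S. Verdú, "$f$-divergence inequalities," *IEEE Trans. Inf. Theory*, 2016.

## Appendix

### A. Proof of Lemma 1

By (1), some mechanism in $\mathcal Q$ has two inputs under which an event has probabilities $a,b$ with $a-\gamma b\ge\delta_{\mathcal Q}(\gamma)/2$. Both orderings of this pair of distributions belong to $\mathcal B$.

Map the event to $+1$ in one ordering and to $-1$ in the other, and map its complement to the blank. Mix the two resulting pairs equally. We obtain the $p$-dilution of binary randomized response with means $\pm z$, where
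$$p=\frac{a+b}2,\qquad z=\frac{a-b}{a+b}.$$
We have $pz\ge\delta_{\mathcal Q}(\gamma)/4$ and $z\ge(\gamma-1)/(\gamma+1)$. This gives the two inequalities and part 1.

Any two distributions with likelihood ratio in $[1/\gamma,\gamma]$ are a common post-processing of binary randomized response with ratio $\gamma$ [20]. They are therefore also a post-processing of randomized response with any larger ratio. This gives part 2. ∎

### B. Proof of Lemma 2

We use two standard exponential supermartingale bounds. If $\xi_1,\dots,\xi_u\in[0,M]$ are adapted and have conditional means at most $m$, then
$$\Pr\Big(\sum_i\xi_i>2um+M\lambda\Big)\le e^{-\lambda}.\tag{3}$$
If $b_k$ are conditionally fair signs and $t_k$ are predictable, then
$$\Pr\Big(\max_l\Big|\sum_{k\le l}b_kt_k\Big|>w,\ \sum_kt_k^2\le V\Big)\le2e^{-w^2/(2V)}.\tag{4}$$

**1) The recursion.** We construct samplers $S_0,\dots,S_J$. From any history at a round boundary, $S_j$ generates the next $u$ rounds of $M_j$ with error at most $e_ju$ and expected cost at most $a_ju+a'_j$. The sampler $S_0$ is exact and uses no queries.

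Put $\ell_j=\lfloor\lambda^{-14}/v_j\rfloor$. The sampler $S_j$ makes repeated *attempts*. An attempt has length $\ell$, the smaller of $\ell_j$ and the number of rounds still needed. Parts 2 and 3 below construct attempts with three properties.

- An attempt calls $S_{j-1}$ once, for $\ell$ rounds. It uses at most $c_j=\lambda^C\gamma_j^2$ further queries in expectation.
- It is within total variation $e_{j-1}\ell+\zeta$ of an ideal attempt, where $\zeta$ is negligible. Repeating ideal attempts generates $M_j$ exactly.
- Both the real and the ideal attempt advance by all $\ell$ rounds with probability at least $1-1/\lambda$.

Let $\kappa=(1-1/\lambda)^{-1}$. To generate $u$ rounds, the expected total length of the attempts is at most $\kappa u$, and their expected number is at most $\kappa(u/\ell_j+1)$. We can therefore take
$$e_j=\kappa(e_{j-1}+\zeta),\qquad a'_j=\kappa(a'_{j-1}+c_j),\qquad a_j=\kappa a_{j-1}+a'_j/\ell_j.$$
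Since $\kappa^J\le4$ and $c_j$ is nondecreasing, every $e_j$ is negligible, $a'_j\le4Jc_j$, and $a_J\le16J\sum_jc_j/\ell_j$. Taking $u=T$ gives the lemma.

It remains to construct the attempts. In their analysis we may suppose that the proposal has law exactly $M_{j-1}$. Let $\phi_1,\phi_2,\dots$ be its type-$j$ calls, and put $B=\lambda^4\gamma_j$. By (2) and (3), for each $x$,
$$\sum_k\phi_k(x)^2\le2\lambda^6\gamma_j^2\tag{5}$$
except with negligible probability.

We will use the following consequence of Fubini's theorem and Markov's inequality. If an event has negligible probability for each $x$, then the $P$-mass of the points for which it occurs is negligible, except with negligible probability.

**2) Probe types.** The ideal attempt runs genuine probes on $\phi_1,\phi_2,\dots$ in order. If all return *small*, it keeps the proposal. At the first different answer it records that answer, discards the remainder of the proposal, and finishes the current round under $M_j$. This generates $M_j$ up to a stopping time, so repetition is exact.

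The real attempt first estimates all the $\phi_k(P)$ together. Draw independent fair signs $\omega_k$, and use one query to estimate the mean of $\sum_k\omega_k\phi_k(x)$ clipped to $[-B,B]$. Multiplying the result by $\omega_k$ estimates $\phi_k(P)$. By (4) and (5), the bias is negligible for all but a negligible set of proposals. Averaging $\lambda^C\gamma_j^2$ independent repetitions gives every $\phi_k(P)$ to within $\nu/8$, except with negligible probability.

Flag the calls whose estimates exceed $3\nu/8$ in absolute value, and run genuine probes only on these. An unflagged call has $|\phi_k(P)|\le\nu/2$. Its genuine probe would thus return *small* except with negligible probability, and the two attempts can be coupled to agree.

A flagged call has $|\phi_k(P)|\ge\nu/4$. By (2), the expected number of flagged calls is at most
$$16\ell v_j/\nu^2+\text{negligible}\le17\lambda^{-2}.$$
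This bounds both the expected number of genuine probes and the probability of an interruption.

An interrupted round is finished directly. Probes of type at most $j$ are run as defined. A flip of type at most $j$ is answered by a sign whose mean is a fresh estimate of $\phi(P)$, formed as in a probe and clipped to $[-1,1]$. Such a flip follows a genuine *small* answer, so this causes negligible error. The round costs at most $\lambda^C\gamma_j^2$ queries.

**3) Flip types.** Let $b_k$ be the fair signs in the proposal, and let $t_k$ be $\phi_k(P)$ clipped to $[-2\nu,2\nu]$. The likelihood ratio of $M_j$ to $M_{j-1}$ on the proposed rounds is
$$w=\prod_k(1+b_kt_k).$$
Put $s=\lambda^{-2}$, $\rho=1-10s$ and $V=s^2/(2\lambda)$. The ideal attempt outputs $\ell$ rounds of $M_j$ with probability $\rho$, and otherwise outputs nothing.

We construct an estimate $\widehat U\in[1-6s,1+6s]$ such that
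$$\mathbb E_{M_{j-1}}\big|\mathbb E[\widehat U\mid\text{proposal}]-w\big|\quad\text{is negligible.}\tag{6}$$
Accepting the proposal with probability $\rho\widehat U$ then gives the required attempt.

*The estimate.* For each $d\le\lambda$, color the indices $k$ independently and uniformly with $d$ colors. Define
$$G_{d,i}(x)=\sum_{k\text{ of color }i}b_k\phi_k(x),\qquad i\in[d].$$
Using $\lambda^C\gamma_j^2$ fresh queries, estimate the mean of $G_{d,i}$ clipped to $[-B,B]$, with accuracy $s/2$ except with negligible probability. Clip the estimate to $[-2s,2s]$ and call it $\widehat G_{d,i}$. Set
$$\widehat U=1+\sum_{d=1}^\lambda\frac{d^d}{d!}\prod_{i=1}^d\widehat G_{d,i}.$$
Then $|\widehat U-1|\le\sum_{d\ge1}(2es)^d\le6s$.

*Comparison with an unclipped estimate.* Let $\widetilde t_k=\phi_k(P)$ until the first index at which $|\phi_k(P)|>2\nu$ or $\sum_{l\le k}\phi_l(P)^2>V$. From that index on, let $\widetilde t_k=0$. This sequence is predictable.

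Every flip of type $j$ follows a genuine *small* answer. Moreover, (2) and (3) give
$$\sum_kt_k^2\le2\lambda^{-14}+4\lambda^6\nu^2\le V$$
except with negligible probability. Hence $\widetilde t_k=t_k=\phi_k(P)$ for all $k$, except with negligible probability.

Let $\widetilde G_{d,i}=\sum_{k\text{ of color }i}b_k\widetilde t_k$, and define $U$ from these sums by the formula for $\widehat U$. The colors may be drawn before the proposal, so (4) applies. It gives
$$\Pr(|\widetilde G_{d,i}|>s)\le2e^{-\lambda},\qquad\mathbb E\,\widetilde G_{d,i}^{\,2d}\le2\,d!\,(2V)^d\le2s^{2d}.$$
By Hölder's inequality, $\|U\|_2\le2$.

By (4) and (5), the points with $|G_{d,i}(x)|>B$ have negligible $P$-mass, except with negligible probability. Outside a negligible event, both clippings therefore have negligible effect on the conditional mean of $\widehat G_{d,i}$. The estimates are conditionally independent, so $\mathbb E[\widehat U\mid\text{proposal, colors}]$ differs negligibly from $U$ there. The exceptional event contributes negligibly in $L^1$, by Cauchy–Schwarz.

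*The mean of $U$.* A fixed set of $d$ indices receives distinct colors with probability $d!/d^d$. Thus $\mathbb E[U\mid\text{proposal}]$ is the sum of the coefficients of degrees $0,\dots,\lambda$ of
$$\pi(z)=\prod_k(1+zb_k\widetilde t_k).$$
Call a proposal *regular* if $\widetilde t=t$ and $|\sum_kb_kt_k|\le s$. Irregular proposals have negligible probability. For a regular proposal and complex $z$ with $|z|=e$,
$$|\pi(z)|\le\exp(es+e^2V/2)\le2.$$
Cauchy's estimate bounds the coefficient of degree $d$ by $2e^{-d}$. Hence $\mathbb E[U\mid\text{proposal}]$ differs negligibly from $\pi(1)=w$.

*Irregular proposals.* Let $\mathcal O$ be the event that some partial product of $w$ exceeds $2$. At the first crossing the product is at most $4$, so $M_j(\mathcal O)\le4M_{j-1}(\mathcal O)$. The latter is negligible by (4) and $1+u\le e^u$. Therefore
$$\mathbb E_{M_{j-1}}[w;\text{ irregular}]\le2M_{j-1}(\text{irregular})+M_j(\mathcal O)$$
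is negligible. This proves (6). ∎

### C. Proof of Theorem 2

We may assume that $20n\delta(\Gamma)<1$. Round $\Gamma$ up to a power of two, which changes the claimed cost by at most a constant factor. Let $Z$ be the least power of two exceeding both $16n\Gamma/\beta$ and a sufficiently large absolute constant.

**1) Layers.** Fix $x_0\in\mathcal X$. For the mechanism $\mathsf K$ currently prescribed by the protocol, let $R=\mathsf K(\cdot|x_0)$. Let $r_x$ be the minimum of $\Gamma$ and the density of the absolutely continuous part of $\mathsf K(\cdot|x)$ with respect to $R$. Then $r_{x_0}=1$, and (1) gives
$$\int r_x\,dR\ge1-\delta(\Gamma),\qquad\int(r_x-\gamma r_{x'})_+\,dR\le\delta(\gamma)\quad(\gamma\ge1).\tag{7}$$

Let $\mathcal G=\{1,2,4,\dots,\Gamma\}$, and let $\mathcal F$ be the set of powers of two in $[Z^{-2},Z]$. Define
$$\psi_1(z)=\min\{z,2\},\qquad\psi_g(z)=\min\{(z-g)_+,g\}\quad(g\ge2).$$
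These functions sum over $\mathcal G$ to $\min\{z,2\Gamma\}$. Put
$$\mu_g(y,F)=\mathbb E_{X\sim P}\,\psi_g(r_X(y)/F).$$

For $g\ge2$, calls concerning $\mu_g(y,F)$ use $\phi(x)=\psi_g(r_x(y)/F)$, which has height $g$. For $g=1$ they use
$$\phi(x)=\psi_1(r_x(y)/F)-\psi_1(1/F),$$
which has height $2$, and the known constant is added back. Each $g$ has a probe type followed by a flip type, and the types are ordered by increasing $g$.

**2) The algorithm.** Each round is the following trial.

1. Draw $y\sim R$ and draw $t$ uniformly from $(0,Z]$.
2. For each $F\in\mathcal F$ with $F\ge t$, probe $\mu_1(y,F)$. If the estimate is at most $1/4$, also probe $\mu_g(y,F)$ for every $g\ge2$. Call $F$ *occupied* if any of its estimates exceeds $1/4$. In this step, *small* is read as $\phi(P)=0$.
3. Reject if no level is occupied or if $Z$ is occupied. Otherwise let $F^*$ be twice the largest occupied level.
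4. Probe every $\mu_g(y,F^*)$ afresh. Use the returned number if there is one, and otherwise use the average of $\lambda^4$ flips. Divide the sum of the estimates of the $\mu_g(y,F^*)$ by $\lambda$, clip it to $[0,1]$, and accept $y$ with this probability.

An accepted $y$ becomes the next report. We allow $T=nZ\lambda^3$ rounds, and make no further calls after $n$ acceptances. For large $Z$ this is a layered algorithm.

**3) A pointwise inequality.** We claim that
$$\mu_1(y,F)\le\tfrac38\ \text{ and }\ r_x(y)>gF\quad\Longrightarrow\quad r_x(y)\le8\,\mathbb E_{X'\sim P}\big(r_x(y)-gr_{X'}(y)\big)_+.\tag{8}$$
Indeed, Markov's inequality gives $r_{X'}(y)\le3F/4$ with probability at least $1/2$. On that event, the positive part is at least $r_x(y)/4$.

**4) The accepted output.** Fix $y$, and imagine that step 2 is performed on all of $\mathcal F$, independently of $t$. Except with negligible probability, all its estimates are accurate to $1/8$. In that case:

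- an occupied level has $\sum_g\mu_g(y,F)\ge1/8$;
- an unoccupied level has $\mu_g(y,F)\le3/8$ for every $g$;
- the level $Z$ is unoccupied, because $r_x/Z\le1/16$.

If an occupied level exists, the trial reaches step 4 with probability $F^*/(2Z)$. Since $F^*/2$ is occupied and $F^*$ is not,
$$\tfrac1{16}\le\sum_g\mu_g(y,F^*)\le|\mathcal G|.$$
Each estimate in step 4 has negligible bias and is accurate to $1/\lambda$ except with negligible probability. As $|\mathcal G|=O(\sqrt\lambda)$, the final clipping has negligible effect. Up to a negligible error, the acceptance density with respect to $R$ is therefore
$$\frac1{2Z\lambda}\,\mathbb E\min\{r_X(y),2\Gamma F^*\}.\tag{9}$$
Here $X\sim P$ is independent of $F^*$, and $F^*=0$ if no level is occupied.

We compare the expectation in (9) with $\mathbb E\,r_X(y)$. At any unoccupied level $F$, (8) gives
$$\mathbb E\,(r_X(y)-2\Gamma F)_+\le8\,\mathbb E\,(r_X(y)-\Gamma r_{X'}(y))_+.$$
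Apply this at $F^*$ when an occupied level exists. Otherwise apply it at $F=Z^{-2}$, where also $\mathbb E\min\{r_X(y),2\Gamma F\}\le F|\mathcal G|\le1/Z$.

By (7), the expectation in (9) is thus the density of a measure that is at most $P\mathsf K$ and has mass at least $1-9\delta(\Gamma)-1/Z$. Each accepted report is within total variation $9\delta(\Gamma)+2/Z$ of $P\mathsf K$.

A trial accepts with probability at least $1/(4Z\lambda)$, so $T$ trials suffice except with negligible probability. Coupling the reports one at a time bounds the total error by $9n\delta(\Gamma)+\beta/2$.

**5) Verification of (2).** In one trial, each pair $(g,F)$ gives rise to at most $2\lambda^4$ calls, and the level $F$ is examined with probability $F/Z$.

First let $g\ge2$. In the relevant law $M_{j-1}$, the probes of $\mu_1$ are genuine. Calls for $(g,F)$ therefore occur only when $\mu_1(y,F)\le3/8$, apart from a negligible event. The dyadic numbers $F<r_x(y)/g$ sum to at most $2r_x(y)/g$. By (8) and (7),
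$$\sum_FF\int\mathbf 1\{\mu_1(y,F)\le\tfrac38,\ r_x(y)>gF\}\,dR(y)\le\frac{16\delta(g)}g.$$
It follows that $\mathbb E\sum\phi(x)\le32\lambda^4\delta(g)/Z$ plus a negligible term. We have $\phi(x)^2\le g\phi(x)$ and $\min\{\phi(P)^2,1\}\le\phi(P)$. Hence (2) holds for both types of layer $g$ with rate
$$v^{(g)}=\lambda^5\delta(g)/Z+1/T.$$

Now let $g=1$. For $r\ge0$ write $M=\max\{r,1\}$ and $m=\min\{r,1\}$. Then
$$\sum_FF\big(\psi_1(r/F)-\psi_1(1/F)\big)^2\le C\frac{(M-m)^2}M\le2C\int_1^2(M-\gamma m)_+\,d\gamma.$$
For the first inequality, a summand vanishes if $2F\le m$ and is otherwise at most $\min\{M-m,2F\}^2/F$. Sum the geometric series separately in the cases $m\ge M/2$ and $m<M/2$. For the second, use $M-\gamma m\ge(M-m)-(\gamma-1)M$.

Set $r=r_x(y)$, integrate over $y$, and apply (7) to $(x,x_0)$ and $(x_0,x)$. Together with Jensen's inequality, this gives (2), whatever answers the calls receive, with
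$$v^{(1)}=\frac{\lambda^5}Z\int_1^2\delta(\gamma)\,d\gamma+\frac1T.$$

All rates are at most $\lambda^{-14}$ for large $Z$. Lemma 2 now implements the algorithm with negligible additional error and expected cost at most
$$\lambda^C\Big(\Gamma^2+n\int_1^2\delta(\gamma)\,d\gamma+n\sum_{g\in\mathcal G,\,g\ge2}g^2\delta(g)\Big).$$
Finally, $g^2\delta(g)\le\frac83\int_{g/2}^g\gamma\,\delta(\gamma)\,d\gamma$. ∎

### D. Proof of Lemma 3

**Part 1.** At the current node $v$, ask $8h$ users to report $x(v)$ with probability $1/2$ and a uniform symbol otherwise. This is $\log(k+1)$-LDP. Move to the child indexed by the resulting list.

As long as fewer than $h$ indices are covered, each report covers a new one with probability at least $3/8$, because $A\ge4h$. By Hoeffding's inequality the list fails to be good with probability at most $e^{-h}$. A union bound over the $D$ levels proves the claim.

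**Part 2.** We proceed in four steps.

**1) Reduction to binary questions.** A *binary question* specifies $q:\mathcal X\to\{\pm1\}$ and receives a sign of mean $\tanh(1)\,q(P)$.

To sample from a $1$-LDP mechanism, draw $y\sim\mathsf K(\cdot|x_0)$ and let a new user accept it with probability
$$\frac1{e+e^{-1}}\,\frac{d\mathsf K(\cdot|x)}{d\mathsf K(\cdot|x_0)}(y).$$
Repeat until acceptance. This probability equals $(1+\tanh(1)q(x))/2$ for some $q$ with values in $[-1,1]$, and a public random threshold makes $q$ binary. The expected number of questions is $e+e^{-1}<3.1$.

By Markov's inequality, an $N$-user protocol with success probability $2/3$ yields a protocol with $10N$ binary questions and success probability above $1/3$. Put
$$m=\Big\lfloor\frac{A^2}{1600\,h\log k}\Big\rfloor\ge\frac{ck^2}{h^2}.$$
It suffices to show that $mD$ binary questions succeed with probability below $1/10$ when the atoms are independent and uniform. We may fix the protocol's internal randomness.

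**2) Exposed nodes.** Divide the questions into $D$ phases of length $m$. Let $\mathcal H_t$ consist of the answers in the first $t$ phases, together with $q(x^a)$ for every atom and every question in those phases. The protocol does not see these additional values.

Given $\mathcal H_t$, the atoms are independent. Atom $a$ is uniform on the *cell* of data points consistent with its recorded values. Say that a node $v$ is *exposed for $a$ at time $t$* if some value of $x^a(v)$ has conditional probability above $2/k$.

There are at most $4^{mD}$ possible final cells. Hence, except with probability $Ae^{-A}$, every atom's cell has uniform measure at least $4^{-mD}e^{-A}$ at all times. Call this event $\mathcal C$.

At an exposed node, the KL divergence of the conditional marginal from uniform is at least $(2\log2-1)/k\ge1/(3k)$. The sum of these marginal divergences is at most the logarithm of the inverse measure of the cell. On $\mathcal C$, each atom therefore has at most
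$$3k(2mD+A)\le k^3D$$
exposed nodes at any time.

**3) One phase.** Fix $\mathcal H_t$ and an index $a$. Consider any rule that uses $x^a$ and the answers of phase $t+1$ to select at most $k^3D$ pairs $(v,y)$. Here $y$ is a list and $v$ is exposed for no atom at time $t$.

Fix a set $I$ of $h-1$ indices not containing $a$. Let $\mathcal E$ be the event that some selected pair satisfies $x^i(v)\in y$ for all $i\in I$.

Suppose first that the answers of the phase were generated with the atoms in $I$ replaced by independent copies from their cells. The selected pairs would then be independent of $(x^i)_{i\in I}$. In that experiment, $\mathcal E$ has probability at most
$$k^3D\,(16h/k)^{h-1}.$$

Now condition on all atoms and copies, and compare the two laws of the answers. Each conditional answer probability lies in $[0.1,0.9]$ and changes by at most $h/A$. Each increment of the log-likelihood ratio is thus at most $10h/A$ in absolute value. Under the true law, its conditional mean is at most $12h^2/A^2$.

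These means sum to at most $h/2$. By the Azuma–Hoeffding inequality, the log-likelihood ratio exceeds $h$ with probability at most $\exp(-A^2/(800m))\le k^{-2h}$. Therefore
$$\Pr(\mathcal E\mid\mathcal H_t)\le e^hk^3D(16h/k)^{h-1}+k^{-2h}.$$

Allow one selection rule for each $a$, and sum over $a$ and $I$. Use $\binom A{h-1}\le(eA/(h-1))^{h-1}$ and $32e^2A/k\le1/4$. The probability that some selected list is good at its node is at most
$$k^4D\,4^{-h}+k^{-h}.\tag{10}$$

**4) Progress.** For $t<D$, let $\mathcal A_t$ be the event that some valid node of depth at least $t$ is exposed for some atom at time $t$. Let $\mathcal A_D$ be the event that the output is a valid leaf. The event $\mathcal A_0$ is empty.

Suppose that $\mathcal C$ and $\mathcal A_{t+1}$ occur but $\mathcal A_t$ does not. A node witnessing $\mathcal A_{t+1}$ has a valid ancestor $v$ of depth $t$, and $v$ is unexposed at time $t$. The list $y$ following $v$ on the path is good at $v$.

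If $t+1<D$, the nodes exposed for $a$ at time $t+1$ are determined by $\mathcal H_t$, $x^a$ and the answers of the phase. Select the pairs $(v,y)$ arising in this way from these nodes, retaining those with $v$ unexposed at time $t$. Select nothing if there are more than $k^3D$ such nodes. If $t+1=D$, apply the same rule to the output.

In both cases (10) applies. The success probability is consequently at most
$$Ae^{-A}+D\big(k^4D\,4^{-h}+k^{-h}\big)<\tfrac1{10}.\qquad∎$$

### E. Proofs of Theorems 3 and 1

Write $\delta=\delta_{\mathcal Q}$. We first show that, under the assumptions of Theorem 3,
$$1+N_{\mathcal Q}(n)\ge c\,n\gamma(\gamma-1)\delta(\gamma)/h^3\qquad(1<\gamma\le\Gamma).\tag{11}$$
We may assume that $\delta(\gamma)>0$. Take $p,z$ from Lemma 1.

*Case $\gamma\ge10^5h+2$.* Here $\Gamma>2$, so $n\delta(\gamma)\ge64h$. Use the tree task with
$$k=\lfloor\gamma\rfloor-1,\qquad D=\lfloor n\delta(\gamma)/(64h)\rfloor.$$
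Run the protocol of Lemma 3 with $p$-diluted mechanisms, ignoring blanks. Since $np\ge16hD$, at least $8hD$ users respond except with probability $e^{-2h}$. The task is thus solved with probability $9/10$. Part 2 of Lemma 3 gives (11).

*Case $\gamma<10^5h+2$.* Put $d=\lfloor npz^2/(4h)\rfloor$. If $d\ge1$, let $P$ be a point mass on $\{\pm1\}^d$, and let the task be to identify it. Assign $\lfloor n/d\rfloor$ users to each coordinate and use the first mechanism of Lemma 1. A majority vote errs with probability at most
$$\big(1-p+p\sqrt{1-z^2}\big)^{\lfloor n/d\rfloor}\le e^{-h},$$
so the task is solved with probability $9/10$.

By the reduction in Appendix D, $N$ users under $1$-LDP can solve it only if $2^{10N-d}\ge1/3$. Hence $1+N_{\mathcal Q}(n)\ge npz^2/(40h)$, which also holds when $d=0$. Lemma 1 and $\gamma\le Ch$ give (11).

Splitting the integral at $1+1/n$ yields
$$W_{\mathcal Q}(\Gamma)\le\frac2n+\log(n\Gamma)\sup_{1<\gamma\le\Gamma}\gamma(\gamma-1)\delta(\gamma).$$
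Together with (11), this proves Theorem 3.

For the upper bound in Theorem 1, apply Theorem 2 with $\Gamma=\Gamma_n$ and $\beta=1/20$. Stop the simulator at twenty times the bound on its expected cost. The success probability is at least $0.9-0.1-0.05-0.05>2/3$. By the definition of $\Gamma_n$, we also have $\Gamma_n^2\le4+400\,nW_{\mathcal Q}(\Gamma_n)$.

For the lower bound, either $\Gamma_n=2$ or, by continuity, $n\delta(\Gamma_n)=1/200$. In both cases Theorem 3 applies with $\Gamma=\Gamma_n$ and $\lceil CLn\rceil$ users, for sufficiently large $C$. ∎

### F. Proofs of Corollaries 1–3

For convex, twice differentiable $f$ with $f(1)=0$, we use the representation [21], also employed in [1]:
$$D_f(\mu\|\mu')=\int_1^\infty\Big[f''(\gamma)\,\mathsf E_\gamma(\mu\|\mu')+\gamma^{-3}f''(1/\gamma)\,\mathsf E_\gamma(\mu'\|\mu)\Big]d\gamma.\tag{12}$$

**Corollary 1.** Constants here may depend on $\alpha$. Apply (12) to $f(t)=t^\alpha-1$ and use the monotonicity of $\mathsf E_\gamma$ in $\gamma$. This gives
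$$\delta(\gamma)\le\min\Big\{1,\ \frac{e^{(\alpha-1)\varepsilon}-1}{\alpha(\gamma^{\alpha-1}-1)}\Big\}.$$
Hence $\Gamma_n\le C_\alpha(n\varepsilon)^{1/(\alpha-1)}$ and
$$W(\Gamma_n)\le C_\alpha\,\varepsilon\log(2n)\,\Gamma_n^{(3-\alpha)_+}.$$
Theorem 1 gives the upper bound.

For the lower bound, dilute binary randomized response of ratio $2\gamma$ with $p=(\alpha-1)\varepsilon(2\gamma)^{1-\alpha}\le1$. Its likelihood ratio has $\alpha$-th moment at most $1+p(2\gamma)^{\alpha-1}\le e^{(\alpha-1)\varepsilon}$, so it lies in $\mathcal R_{\alpha,\varepsilon}$. Its $\mathsf E_\gamma$-divergence is at least $p/3$. Thus
$$\delta(\gamma)\ge c_\alpha\varepsilon\gamma^{1-\alpha}.$$
Theorem 3 with $\Gamma=2$ gives the lower bound $\widetilde\Omega(n\varepsilon)$. For $\alpha<3$, apply it with
$$\Gamma=\max\Big\{2,\ c'_\alpha\big(n\varepsilon/\log(2n)\big)^{1/(\alpha-1)}\Big\},$$
where $c'_\alpha$ is sufficiently small. This gives the stated exponent.

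If this $\Gamma$ is at least $10^5h+2$, the tree task with $k=\lfloor\Gamma\rfloor-1$ and $D=1$ already requires $c\Gamma^2/h^2$ pure users. Its Rényi protocol is non-interactive. For smaller $\Gamma$, the claimed rate is itself polylogarithmic.

**Corollary 2.** Randomized response is extremal [20], so $\delta(\gamma)=(e^\varepsilon-\gamma)_+/(e^\varepsilon+1)$. Then $\Gamma_n\le e^\varepsilon$ and $W(\Gamma_n)\le e^{2\varepsilon}$, and Theorem 1 gives the upper bound. For the lower bound, take $\Gamma=\max\{2,e^\varepsilon/2\}$, for which $W(\Gamma)\ge ce^{2\varepsilon}$. If $\Gamma>2$ then $\delta(\Gamma)\ge1/3$, so Theorem 3 applies when $n\ge C\varepsilon$.

**Corollary 3.** The profile is $\theta_\gamma(r)$. The likelihood ratio of the two Gaussians has third moment $e^{3r^2}$, so (12) gives
$$W(\infty)\le(e^{3r^2}-1)/6\le Cr^2.$$
Since $(\Gamma^2-1)\delta(\Gamma)\le2W(\infty)$, we have $\Gamma_n\le C\sqrt n$. Conversely, $\theta_\gamma(r)\ge\theta_1(r)-(\gamma-1)$ gives $W(2)\ge\theta_1(r)^2/2\ge cr^2$. Theorem 1 and Theorem 3 with $\Gamma=2$ complete the proof. ∎
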